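# Rates of Randomized Histogram Regression for General and Singular Cut Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Ruhi (2018) showed that pooling histograms whose $m$ cuts are drawn independently from a distribution $G$ gives the kernel $(1-|G(x)-G(z)|)^m$, and left open the case where $G$ has no density. We characterize the cut distributions that give each rate between $n^{-2/3}$ and $n^{-4/5}$. The setting is one uniform covariate on $[0,1]$, a twice continuously differentiable regression function, and an arbitrary $G$ of full support. The criterion $\mathcal R_n$ is the worst-case integrated squared risk at the best deterministic $m$.

For $0<s\le1$, we have $\mathcal R_n=O(n^{-(2+2s)/(3+2s)})$ if and only if $G$ has a quantile density $q$ and $q^{3/2}$, extended by zero, is Hölder of order $s$ in $L^2(\mathbb R)$. Every purely singular $G$ satisfies $\sum_n n\mathcal R_n^3=\infty$. This is sharp: a singular $G$ attains $n^{-2/3}(\log n)^{-1/3}$, and none attains $n^{-2/3}(\log n)^{-\gamma}$ with $\gamma>1/3$. A partly singular $G$ can attain the optimal rate $n^{-4/5}$, and the largest Hausdorff dimension its singular part can then have is exactly $3/5$.

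*Keywords:* Random Forest, Kernel Methods, Lower Bounds, Singular Distributions.

# 1 Introduction

A regression histogram estimates a smooth function at the rate $n^{-2/3}$. Combining many randomly cut histograms can improve this to $n^{-4/5}$, because the cells overshoot the target point about equally on both sides. This cancellation depends on the law of the cuts. We ask how much of it remains when that law is irregular.

## 1.1 Framework

We use the kernel form of a random forest (KeRF), due to Breiman (2000) and Scornet (2016), with the partitioning scheme of Ruhi (2018).

### 1.1.1 Notations and definitions

Draw $m$ independent cuts from a distribution function $G$. The probability that no cut separates $x$ from $z$ is
$$K(x,z)=K_m^G(x,z)=(1-|G(x)-G(z)|)^m .$$
Given data $(X_i,Y_i)$, $1\le i\le n$, the infinite KeRF estimate is
$$r_n(x)=\sum_{i=1}^n w_i(x)Y_i,\qquad w_i(x)=\frac{K(x,X_i)}{\sum_jK(x,X_j)} .$$
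The following assumptions hold throughout.

**Assumptions (A):**

- The $X_i$ are independent and uniform on $[0,1]$, and $Y_i=r(X_i)+\xi_i$. The $\xi_i$ are i.i.d., independent of the covariates, with mean $0$ and variance $\sigma^2\in(0,\infty)$.
- $r$ belongs to $\mathcal C=\{r\in C^2[0,1]:|r|,|r'|,|r''|\le1\}$.
- The cuts lie in $[0,1]$, and $G$ is strictly increasing there and does not depend on $n$.

Atoms and singular continuous parts are allowed. Strict monotonicity excludes nothing useful: if $G$ is constant on an interval, so is $r_n$, which is then inconsistent.

Put
$$\mathcal R(n,m)=\sup_{r\in\mathcal C}\mathbb E\int_0^1(r_n-r)^2dx,\qquad \mathcal R_n=\inf_{m\in\mathbb N}\mathcal R(n,m).$$
Let $\rho(n,m)$ and $\rho_n$ be the same quantities for the single function $r(x)=x$. All our lower bounds hold for this function.

Let $\mu$ be the law of $G(X)$ and let $Q:\mathbb R\to[0,1]$ be its distribution function. Then $Q$ is continuous, $Q(G(x))=x$, and on $(0,1)$ it is the quantile function of $G$. If $\mu$ has a density, we call it the *quantile density* $q$. It vanishes outside $[0,1]$. We write $g$ for the density of the absolutely continuous part of $G$, and call $G$ *purely singular* if $g=0$ almost everywhere.

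## 1.2 Known results on randomized histograms

Ruhi (2018) studies pointwise consistency and asymptotic normality of $r_n$ for absolutely continuous $G$. Section 3.3 of that thesis proposes $m=n^{1/3}$ unless $G(x)=1/2$, and its last chapter asks whether consistency extends to other $G$.

Rates are known for the related forests that average their trees instead of pooling them. For uniform cuts, Genuer (2012) obtained $n^{-2/3}$, and Arlot and Genuer (2014) obtained $n^{-4/5}$ away from the boundary. In one dimension, the bounds of Mourtada, Gaïffas and Scornet (2020) for Mondrian forests give $n^{-4/5}$ in the interior and $n^{-3/4}$ on the whole interval. Klusowski (2021) proved lower bounds for centred forests. For pooled estimates, Clemens-Sewall and O'Reilly (2026) give upper bounds for general partitions and Hölder smoothness at most one.

### 1.2.1 Limitations of these results

The bounds above that improve on $n^{-2/3}$ concern particular, regular partition laws. They do not say which laws give such an improvement. One can also view $r_n$ as a kernel estimate computed after the transformation $G$, as Ruppert and Cline (1994) do for densities, but the usual bias expansions differentiate the transformation. We know of no earlier necessary condition on $G$ for a given rate, and no earlier sharp rate for singular $G$.

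## 1.3 Outline of the paper

Under (A), we prove the following.

1. $\sum_n n\mathcal R_n^3<\infty$ if and only if $\int_0^1g^{-2}dx<\infty$ (Theorem 3.2).
2. For $0<s\le1$, $\mathcal R_n=O(n^{-(2+2s)/(3+2s)})$ if and only if $q$ exists and $q^{3/2}$ is Hölder of order $s$ in $L^2(\mathbb R)$ (Theorem 3.3).
3. Let $a_n>0$ be nonincreasing with $a_n=n^{o(1)}$. Some purely singular $G$ attains $n^{-2/3}a_n$ if and only if $\sum a_n^3/n=\infty$ (Theorem 4.1).
4. For $2/3<\beta\le4/5$, the rate $n^{-\beta}$ confines the singular part of $G$ to a set of dimension at most $3(1-\beta)$, and this bound is attained (Theorem 4.2).

Chapter 2 proves two-sided risk bounds whose constants do not depend on $G$. The main step is Lemma 2.1, which shows that irregularities of $G$ cannot cancel each other in the bias. Chapter 3 gives the characterizations, and Chapter 4 treats singular cuts.

Two classical ideas are used. The dyadic argument for Theorem 3.3 follows Bernstein's inverse theorems (see DeVore & Lorentz, 1993). The threshold in Theorem 4.1 is modelled on the square-summability criteria for smooth singular functions (Zygmund, 1959; Carleson, 1967; Kahane, 1969), and our example there is a Riesz product.

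# 2 Risk bounds for a general partitioning distribution

In this chapter we work in the variable $t=G(x)$ and compare the kernel with an exponential one. The positive constants $c,C$ depend at most on $\sigma$. Norms $\|\cdot\|_a$ are taken with respect to Lebesgue measure.

## 2.1 Expression for the bias

For real $m\ge1$, let $k_m(t)=\frac m2e^{-m|t|}$ and
$$v_+(t)=\int_{u>t}e^{-m(u-t)}d\mu(u),\qquad v_-(t)=\int_{u<t}e^{-m(t-u)}d\mu(u).$$
Define
$$v=v_++v_-,\qquad \delta=v_+-v_-,\qquad \lambda=k_m*\mu=\tfrac m2v .$$
We add the subscript $m$ when needed. These functions are continuous, have bounded variation and decay exponentially. Since $dv_+=mv_+dt-d\mu$ and $dv_-=d\mu-mv_-dt$,
$$v'=m\delta,\qquad d\delta=2(\lambda\,dt-d\mu),\qquad \delta=2(k_m*Q-Q). \tag{2.1}$$
As $|\delta|\le v$, it follows that
$$v(u)\le e^{m|t-u|}v(t). \tag{2.2}$$
The central quantity is
$$B_m=\int\delta^2d\mu=\int\delta^2\lambda\,dt. \tag{2.3}$$
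The two integrals agree because $\int\delta^2d\delta=0$.

For the rest of this chapter $m$ is an integer. Put
$$V(t)=\int(1-|t-u|)_+^m\,d\mu(u),\qquad \Psi(t)=\int(1-|t-u|)_+^m\,(Q(u)-Q(t))\,d\mu(u).$$
At $t=G(x)$ these equal $\mathbb EK(x,X)$ and $\mathbb E[K(x,X)(X-x)]$. Let $\psi$ be defined like $\Psi$ with the kernel $e^{-m|t-u|}$, and let $b=\psi/v$.

Divide the line into *blocks* $I_j=[\frac j{2m},\frac{j+1}{2m})$, and put $\mu_j=\mu(I_j)$. Since $(1-\frac1{2m})^m\ge\frac12$, we have $v\ge V\ge\mu_j/2$ on $I_j$. Hence
$$\int_{I_j}\frac{d\mu}V\le2,\qquad \int\frac{d\mu}V\le4m. \tag{2.4}$$
Also $\sup v^2\le\int v|v'|\,dt=2\int\lambda|\delta|\,dt\le2\sqrt{B_m}$. Writing $\bar V_m=\int V\,d\mu$, and using Cauchy–Schwarz for the first inequality, we get
$$\frac1{4m}\le\bar V_m\le\sup v\le(4B_m)^{1/4}. \tag{2.5}$$

**Lemma 2.1.** *We have $\int b\,\delta\,d\mu\ge B_m/5$ and $\int b^2d\mu\le CB_m$.*

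*Proof.* Rescaling $t$ by $m$ leaves these integrals unchanged. So we take the kernel to be $e^{-|t|}$, with $\mu$ compactly supported and blocks of length $1/2$. Write $k=k_1$ and $B=B_m=\frac12\int v\delta^2dt$. Define
$$\tau_+(t)=\int_t^\infty e^{t-u}v_+(u)^2du,\qquad \tau_-(t)=\int_{-\infty}^te^{u-t}v_-(u)^2du,\qquad D=\tau_+-\tau_- .$$
By Fubini's theorem, and then $d\mu=v_+du-dv_+$,
$$\int_{u>t}e^{t-u}(Q(u)-Q(t))\,d\mu(u)=\int_{u>t}e^{t-u}v_+(u)\,d\mu(u)=\tfrac12\big(v_+(t)^2+\tau_+(t)\big).$$
Together with the same calculation for $u<t$, this gives
$$2b=\delta+D/v. \tag{2.6}$$
Next, $\tau_\pm=(k\pm k')*v_\pm^2$. We have $v_+^2-v_-^2=v\delta$, $v_+^2+v_-^2=\frac12(v^2+\delta^2)$ and $(v^2)'=2v\delta$. Therefore
$$D=2k*(v\delta)+\tfrac12k'*\delta^2. \tag{2.7}$$

*First inequality.* We have $D'=\tau_++\tau_--v_+^2-v_-^2\ge|D|-v^2$. Since $|v'|\le v$, it follows that $(D/v)'\ge-v$. Insert $d\mu=\frac12(v\,dt-d\delta)$ and integrate by parts. There are no boundary terms, because $D/v$ is bounded and $\delta$ vanishes at infinity. By (2.6),
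$$2\int b\delta\,d\mu=B+\frac12\int D\delta\,dt+\frac14\int\delta^2\Big(\frac Dv\Big)'dt\ \ge\ \frac B2+\frac12\int D\delta\,dt. \tag{2.8}$$
Let $f=k*\delta$, so that $\delta=f-f''$. By (2.7),
$$\int D\delta\,dt=2\int v\delta f\,dt-\frac12\int\delta^2f'\,dt.$$
Another integration by parts gives
$$\int v\delta f\,dt=\int\big(vf^2+vf'^2+\delta ff'\big)dt\ge\frac12\int v(f^2+f'^2)\,dt .$$
Moreover $\frac12\delta^2|f'|\le\frac12v|\delta||f'|\le vf'^2+\frac1{16}v\delta^2$. Hence $\int D\delta\,dt\ge-B/8$, and (2.8) yields $\int b\delta\,d\mu\ge7B/32\ge B/5$.

*Second inequality.* By (2.7), $|D|\le\frac52k*(v|\delta|)$. By (2.2), $k*v^{1/2}\le2v^{1/2}$. Cauchy–Schwarz thus gives $D^2\le Cv^{1/2}\,k*(v^{3/2}\delta^2)$. Using (2.2) again,
$$\frac{D(t)^2}{v(t)^2}\le\frac C{v(t)}\int e^{-|t-u|/2}v(u)\delta(u)^2du .$$
By (2.4), $\int e^{-|t-u|/2}v(t)^{-1}d\mu(t)\le C$ for all $u$. So $\int(D/v)^2d\mu\le CB$, and (2.6) finishes the proof. $\square$

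The next lemma takes us back to the original kernel.

**Lemma 2.2.** *For $\kappa\in\{2,4\}$,*
$$\iint\frac{(1+m|t-u|)^4e^{-m|t-u|}}{V(t)}\,|Q(u)-Q(t)|^\kappa\,d\mu(u)\,d\mu(t)\le CB_m^{\kappa/4}. \tag{2.9}$$
*Furthermore,*
$$\int\Big(\frac{\psi-\Psi}v\Big)^2d\mu\le Cm^{-2}B_m^{1/2}. \tag{2.10}$$

*Proof.* Let $t\in I_i$ and $u\in I_j$, and let $l$ run over the indices between $i$ and $j$ inclusive. Then
$$\mu_j|Q(u)-Q(t)|^\kappa\le\Big(\sum_l\mu_l\Big)^{\kappa+1}\le(1+|i-j|)^\kappa\sum_l\mu_l^{\kappa+1}.$$
By (2.4), the pair $(i,j)$ contributes at most $C(1+|i-j|)^8e^{-|i-j|/2}\sum_l\mu_l^{\kappa+1}$. The sum over all pairs is at most $C\sum_j\mu_j^{\kappa+1}\le C(\sup v)^\kappa$. Now (2.5) gives (2.9).

For $0\le y\le1$ we have $1\ge e^{my}(1-y)^m\ge(1-y^2)^m\ge1-my^2$. Hence
$$0\le e^{-my}-(1-y)^m\le\min(1,my^2)\,e^{-my}. \tag{2.11}$$
Bound $\psi-\Psi$ by (2.11), and apply Jensen's inequality to the probability measure $e^{-m|t-u|}d\mu(u)/v(t)$. Since $m^2y^4=m^{-2}(my)^4$ and $v\ge V$, (2.10) follows from (2.9) with $\kappa=2$. $\square$

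## 2.2 A lower bound for the variance

The weights need not concentrate around their means, because neither $G$ nor $m/n$ is restricted. We therefore argue for a fixed sample.

**Lemma 2.3.** *We have $\int_0^1\mathbb E\sum_iw_i(x)^2dx\ge c/(1+n\bar V_m)$.*

*Proof.* Take $N=n+1$ independent uniform points and sort them as $x_1<\dots<x_N$. Put
$$K_{ij}=K(x_i,x_j),\qquad S_i=\sum_{j\ne i}K_{ij},\qquad W_i=S_i^{-2}\sum_{j\ne i}K_{ij}^2,$$
and let $\bar S,\bar W$ be the averages over $i$. By exchangeability, the integral in the lemma equals $\mathbb E\bar W$, and $\mathbb E\bar S=n\bar V_m$. By Jensen's inequality it suffices to prove $\bar W\ge c/(1+\bar S)$. Since $W_i\ge1/n$, we may assume $N\ge7$.

Let $N_i$ count the indices $j$, including $i$, for which $G(x_j)$ lies in the block of $G(x_i)$. For points in blocks $l$ and $l'$, $K_{ij}\le Ce^{-|l-l'|/2}$. Summing block by block gives
$$\sum_iS_i/N_i\le CN. \tag{2.12}$$

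Suppose first that the set $J=\{i:N_i\ge2\}$ has at least $N/10$ elements. For $i\in J$, $W_i\ge(N_i-1)/(4S_i^2)\ge N_i/(8S_i^2)$. Hölder's inequality gives
$$|J|^3\le\Big(\sum_J\frac{N_i}{S_i^2}\Big)\Big(\sum_J\frac{S_i}{N_i}\Big)\Big(\sum_JS_i\Big)\le CN^3\bar W\bar S ,$$
so $\bar W\ge c/\bar S$.

Otherwise, at least $N-2-N/5\ge N/2$ indices $1<i<N$ have $N_{i-1}=N_{i+1}=1$. For $j>i+1$ we have $K_{ij}\le K_{i,i+1}K_{i+1,j}$, and similarly on the left. Thus
$$S_i\le\max(K_{i,i-1},K_{i,i+1})\,(2+S_{i-1}+S_{i+1}),$$
and so $W_i\ge(2+S_{i-1}+S_{i+1})^{-2}$. By (2.12), the average of $S_{i-1}+S_{i+1}$ over these indices is at most $C$. Convexity gives $\bar W\ge c$. $\square$

## 2.3 Two-sided bounds for the risk of $r_n$

**Theorem 2.4.** *Assume (A). For all $n,m\in\mathbb N$,*
$$c\Big(B_m+\frac1{1+n\bar V_m}\Big)\le\rho(n,m)\le\mathcal R(n,m)\le C\Big(B_m+\frac mn\Big),$$
*where $c,C$ depend only on $\sigma$. In particular, $\rho_n\ge cn^{-4/5}$.*

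*Proof.* We regard $V$ and $\Psi$ as functions of $x$ through $t=G(x)$. Put $S=\sum_iK(x,X_i)$, so that $\mathbb ES=nV$ and $\operatorname{Var}S\le nV$. The pointwise risk is
$$\mathbb E\Big(\sum_iw_i\,(r(X_i)-r(x))\Big)^2+\sigma^2\,\mathbb E\sum_iw_i^2. \tag{2.13}$$

**Upper bound.** Chebyshev's inequality gives $\mathbb P(S<nV/2)\le4/(nV)$. Since $\sum w_i^2\le\min(1,1/S)$, we get $\mathbb E\sum w_i^2\le6/(nV)$.

Let $\bar r(x)=\mathbb E[K(x,X)r(X)]/V$ and $T=\sum_iK(x,X_i)(r(X_i)-\bar r(x))$. Then $\mathbb ET^2\le4nV$ and $|T/S|\le2$. Splitting on the same event gives $\mathbb E(T/S)^2\le32/(nV)$. By (2.4), the integrated risk is at most $2\|\bar r-r\|_2^2+Cm/n$.

Taylor's formula gives
$$|\bar r(x)-r(x)|\le\frac{|\Psi|}V+\frac{\mathbb E[K(x,X)(X-x)^2]}{2V}.$$
The last term has squared norm at most $CB_m$, by Jensen's inequality and (2.9) with $\kappa=4$.

On the set $\{V\ge v/2\}$ we have $|\Psi|/V\le2|b|+2|\psi-\Psi|/v$. This has squared norm at most $CB_m$, by Lemma 2.1, (2.10) and (2.5).

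For the remaining set, split (2.11) at $my^2=1/4$ to get $v-V\le v/4+e^{-\sqrt m/2}$. So $V<v/2$ implies $V<2e^{-\sqrt m/2}$. By (2.4) and (2.5), this set has measure at most $8me^{-\sqrt m/2}\le Cm^{-4}\le CB_m$. Since $|\Psi|/V\le1$, the upper bound follows.

**Lower bound.** Write $\rho=\rho(n,m)$. By (2.13) and Lemma 2.3, $\rho\ge c/(1+n\bar V_m)$. Also $\rho\ge\sigma^2/n$. It remains to prove $B_m\le C\rho$.

Let $\chi(x)^2=\mathbb E(\sum_iw_i(X_i-x))^2$, so that $\|\chi\|_2^2\le\rho$. Since $n\Psi=\mathbb E[S\sum_iw_i(X_i-x)]$ and $\mathbb ES^2\le(nV+1)^2$,
$$|\Psi|\le\chi\,(V+1/n). \tag{2.14}$$

We first show that $\rho\ge cm^{-4}$. This is clear if $m>n$, so let $m\le n$. Put $\nu=(\int V^3d\mu)^{1/3}$, which is at least $1/(4m)$. Because $0\le K\le1$, we have $\int K(x,z)(z-x)^2dz\ge V^3/12$. By the symmetry of $K$ and (2.14),
$$\frac{\nu^3}{24}\le\frac12\iint K(x,z)(z-x)^2dz\,dx=-\int_0^1x\Psi\,dx\le\sqrt\rho\,\Big(\nu+\frac1n\Big)\le5\nu\sqrt\rho .$$
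Hence $\rho\ge c\nu^4\ge cm^{-4}$.

Now write $b=\Psi/v+(\psi-\Psi)/v$ in Lemma 2.1. Use (2.14), (2.10), $V\le v$ and $|\delta|\le v$:
$$\frac{B_m}5\le\sqrt\rho\,\Big(\sqrt{B_m}+\frac1n\Big)+\frac CmB_m^{3/4}\le C\big(\rho^{1/2}B_m^{1/2}+\rho+\rho^{1/4}B_m^{3/4}\big).$$
This forces $B_m\le C\rho$.

Finally, (2.5) now gives $\bar V_m\le C\rho^{1/4}$. Thus $\rho\,(1+Cn\rho^{1/4})\ge c$, and $\rho\ge cn^{-4/5}$. $\square$

# 3 Finding the order of the risk

A bound on $\rho_n$ controls $B_m$ only at the values of $m$ that are selected, and these may be sparse. So we first show that one value of $m$ controls all larger ones. After Lemma 3.1, constants may depend on $G$ and on the fixed parameters of each statement.

## 3.1 Comparing two numbers of cuts

For real $m\ge1$, put
$$A_m=\int\lambda_m^3dt,\qquad \ell_m=\frac{\sqrt{A_m}}m,\qquad p_m=\lambda_m^{3/2}.$$
The function $\ell_m$ is continuous in $m$. It tends to $0$, because $\ell_m\le\frac12\sup v_m$ and $Q$ is uniformly continuous.

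By weak compactness in $L^3$, $A_m$ is bounded exactly when $q$ exists and lies in $L^3$. In that case $\lambda_m\to q$ in $L^3$, and so $p_m\to q^{3/2}$ in $L^2$.

By (2.1), $\int\lambda\,d\mu=\int(\lambda^2+\frac{m^2}4\delta^2)dt\le2\int\lambda^2dt\le2\sqrt{A_m}$. This and (2.3) give
$$\bar V_m\le4\ell_m\quad(m\in\mathbb N),\qquad \|p_m'\|_2=\tfrac34m^2\sqrt{B_m}. \tag{3.1}$$

**Lemma 3.1.** *For real $M\ge m\ge1$,*
$$A_m\le A_M\le A_m+CM^2B_m .$$
*If $M\ge2m$, then also $\|p_M-p_m\|_2^2\le CM^2B_m$. The constant is absolute.*

*Proof.* Let $\theta=1-m^2/M^2$. The Fourier transform of $k_m$ is $m^2/(m^2+\omega^2)$, so
$$k_m=(1-\theta)k_M+\theta\,k_M*k_m .$$
Thus $\lambda_m$ is the convolution of $\lambda_M$ with a probability measure, and $A_m\le A_M$. In view of this monotonicity, we may assume $M\ge2m$ for the other claims.

Write $\lambda,\delta,B$ for the quantities at $m$. The same identity and (2.1) give
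$$\Delta:=\lambda_M-\lambda=\theta\,k_M*(\mu-\lambda)=-\tfrac\theta2\,k_M'*\delta .$$
By (2.2), $k_M*\lambda\le2\lambda$. Hence
$$\int\lambda\,(k_M*|\delta|)^2dt\le\int\delta^2\,(k_M*\lambda)\,dt\le2B .$$
Since $|k_M'|=Mk_M$ and $\lambda'=m^2\delta/2$, we obtain
$$\int\lambda\Delta^2dt\le\tfrac12M^2B,\qquad \int\lambda^2\Delta\,dt=\frac{\theta m^2}2\int\lambda\delta\,(k_M*\delta)\,dt\le m^2B .$$

For the cubic term, use $\int k_M'=0$, Jensen's inequality and the elementary bound $|y-z|^3\le4|y^3-z^3|$:
$$\int|\Delta|^3dt\le\frac{M^3}2\int k_M(h)\int|\delta(t-h)^3-\delta(t)^3|\,dt\,dh .$$
By (2.1) and (2.3), the total variation of $\delta^3$ is at most $6\int\delta^2(\lambda\,dt+d\mu)=12B$. The inner integral is therefore at most $12B|h|$, and $\int|\Delta|^3dt\le6M^2B$.

The claims now follow from
$$A_M-A_m=\int(3\lambda^2\Delta+3\lambda\Delta^2+\Delta^3)\,dt,\qquad (p_M-p_m)^2\le\tfrac94(\lambda+|\Delta|)\Delta^2.\qquad\square$$

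## 3.2 The threshold at the histogram rate

**Theorem 3.2.** *Assume (A). The following are equivalent:*

(a) $\sum_nn\mathcal R_n^3<\infty$;

(b) $\sum_nn\rho_n^3<\infty$;

(c) *$q$ exists and belongs to $L^3$;*

(d) *$\int_0^1g^{-2}dx<\infty$, with the convention $1/0=\infty$.*

*Proof.* Clearly (a) implies (b).

**(b) implies (c).** Choose $n_j\in[2^j,2^{j+1})$ minimizing $\rho_n$, and then $m_j$ with $\rho(n_j,m_j)\le2\rho_{n_j}$. Then $\sum_j4^j\rho(n_j,m_j)^3<\infty$. Put
$$\gamma_j=\sup_{i\ge j}2^{j-i}\,2^{2i/3}\rho(n_i,m_i).$$
These numbers satisfy
$$\sum_j\gamma_j^3<\infty,\qquad \gamma_{j+1}\le2\gamma_j,\qquad \rho(n_j,m_j)\le2^{-2j/3}\gamma_j .$$
Theorem 2.4 and (3.1) show that, for some $c_0>0$ and all large $j$,
$$B_{m_j}\le C2^{-2j/3}\gamma_j,\qquad \ell_{m_j}\ge h_j:=c_02^{-j/3}/\gamma_j .$$
In particular $m_j\to\infty$, by (2.5).

Let $M_j$ be the largest real $M$ with $\ell_M\ge h_j$. Then $M_j\ge m_j$ and $M_j^2=A_{M_j}/h_j^2$. If $M_{j+1}\ge M_j$, Lemma 3.1 gives
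$$A_{M_{j+1}}\le A_{m_j}+CM_{j+1}^2B_{m_j}\le A_{M_j}+C\gamma_j^3A_{M_{j+1}} .$$
If $M_{j+1}<M_j$, the inequality between the outer terms holds by monotonicity. Since $\sum\gamma_j^3<\infty$, the sequence $A_{M_j}$ is bounded. As $M_j\to\infty$ and $A$ is nondecreasing, $A$ is bounded. This is (c).

**(c) implies (a).** The Marcinkiewicz integral of $q$ is defined by
$$\mathcal Mq(t)^2=\int_0^\infty\big(Q(t+h)+Q(t-h)-2Q(t)\big)^2\frac{dh}{h^3}.$$
It satisfies $\|\mathcal Mq\|_a\le C_a\|q\|_a$ on $\mathbb R$ for $1<a<\infty$ (Waterman, 1959). By (2.1),
$$\delta_m(t)=\int_0^\infty me^{-mh}\big(Q(t+h)+Q(t-h)-2Q(t)\big)dh .$$
Jensen's inequality and $\sum_mm^2e^{-mh}\le Ch^{-3}$ give $\sum_mm\delta_m^2\le C(\mathcal Mq)^2$. Hence
$$\sum_mmB_m\le C\int q\,(\mathcal Mq)^2dt\le C\|q\|_3^3 .$$

We can therefore choose integers $m_j\in[2^j,2^{j+1})$ with $\sum_j4^jB_{m_j}<\infty$. Put $z_j=\sum_i2^{-|i-j|}4^iB_{m_i}$ and $L_j=8^j/z_j$. Then $\sum z_j<\infty$ and $4\le L_{j+1}/L_j\le16$. For $L_j\le n<L_{j+1}$, Theorem 2.4 gives $\mathcal R(n,m_j)\le C4^{-j}z_j$. These $n$ contribute at most $CL_j^2\,64^{-j}z_j^3=Cz_j$ to the series in (a), which thus converges.

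**(c) is equivalent to (d).** The map $Q$ sends Lebesgue measure on $[0,1]$ to $dG$, and sends $\mu$ to $dx$. So if $q$ exists, then $dx\ll dG$, which means that $g>0$ almost everywhere.

Conversely, let $g>0$ almost everywhere. Write $dx=\phi\,dG$, where $\phi=1/g$ Lebesgue-almost everywhere and $\phi=0$ almost everywhere for the singular part. As $\phi$ vanishes at atoms,
$$Q(t)=\int_{[0,Q(t)]}\phi\,dG=\int_0^t\phi(Q(u))\,du,\qquad 0\le t\le1.$$
Thus $q=\phi\circ Q$ on $[0,1]$, and $\int q^3dt=\int\phi^3dG=\int g^{-2}dx$. $\square$

The singular part of $G$ is its restriction to $\{\phi=0\}$. So the last step also shows that, whenever $q$ exists,
$$\text{the singular part of }G\text{ is the image under }Q\text{ of Lebesgue measure on }\{t\in[0,1]:q(t)=0\}. \tag{3.2}$$

## 3.3 Rates between $n^{-2/3}$ and $n^{-4/5}$

**Theorem 3.3.** *Assume (A). Let $0<s\le1$ and $\beta=(2+2s)/(3+2s)$. The following are equivalent:*

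(a) $\mathcal R_n=O(n^{-\beta})$;

(b) $\rho_n=O(n^{-\beta})$;

(c) *$q$ exists, $p=q^{3/2}\in L^2(\mathbb R)$, and $\|p(\cdot+h)-p\|_2\le C|h|^s$ for all $h$.*

*When they hold, $m=\lceil n^{1/(3+2s)}\rceil$ attains the rate.*

*Proof.* Again (a) implies (b).

**(c) implies (a).** We have
$$\delta_m(t)=\int\operatorname{sgn}(h)\,e^{-m|h|}\big(q(t+h)-q(t)\big)dh .$$
For $y,z\ge0$, $\sqrt z\,|y-z|\le|y^{3/2}-z^{3/2}|$. Minkowski's inequality therefore gives
$$\sqrt{B_m}=\|\delta_m\sqrt q\|_2\le\int e^{-m|h|}\|p(\cdot+h)-p\|_2\,dh\le Cm^{-1-s}.$$
Apply Theorem 2.4 with the stated $m$.

**(b) implies (c).** Since $\beta>2/3$, Theorem 3.2 gives $q\in L^3$. Thus $\ell_m\le C/m$, and $p_m\to p$ in $L^2$. Choose $m_n$ with $\rho(n,m_n)\le Cn^{-\beta}$. By Theorem 2.4 and (3.1), for large $n$,
$$B_{m_n}\le Cn^{-\beta},\qquad m_n\le C_0n^{1-\beta}.$$
For large $j$, take the largest $n$ with $C_0n^{1-\beta}\le2^{j-1}$, and put $m(j)=m_n$. Since $\beta/(1-\beta)=2+2s$,
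$$m(j)\le2^{j-1},\qquad B_{m(j)}\le C2^{-j(2+2s)} .$$
By Lemma 3.1, both $p_{2^j}$ and $p_{2^{j+1}}$ lie within $C2^{-js}$ of $p_{m(j)}$ in $L^2$. Summing the successive differences gives $\|p-p_{m(j)}\|_2\le C2^{-js}$. By (3.1), $\|p_{m(j)}'\|_2\le C2^{j(1-s)}$. For $2^{-j-1}<|h|\le2^{-j}$ it follows that
$$\|p(\cdot+h)-p\|_2\le2\|p-p_{m(j)}\|_2+|h|\,\|p_{m(j)}'\|_2\le C|h|^s .$$
For $|h|$ bounded away from zero, the bound follows from $p\in L^2$. $\square$

For $s=1$, condition (c) says that $q^{3/2}$ belongs to the Sobolev space $H_0^1(0,1)$. This describes all the cut distributions that attain the optimal rate. Uniform cuts are not among them: $p=\mathbb 1_{[0,1]}$ satisfies (c) exactly for $s\le1/2$, which gives the familiar exponent $3/4$.

# 4 Singular partitioning distributions

We now apply Chapter 3 to distributions that are not absolutely continuous. In each case we construct an example that meets the lower bound.

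## 4.1 Purely singular cuts

**Theorem 4.1.** *Let $(a_n)$ be positive and nonincreasing, with $a_n=n^{o(1)}$. Under (A), there is a purely singular $G$ with $\mathcal R_n=O(n^{-2/3}a_n)$ if and only if*
$$\sum_n\frac{a_n^3}n=\infty .$$
*In that case $G$ can be taken continuous. The same statement holds for $\rho_n$.*

*Proof.* If $G$ is purely singular, then $\sum n\rho_n^3=\infty$ by Theorem 3.2. This proves necessity. Suppose now that the series diverges.

**Construction.** For $j\ge1$ put
$$y_j=a_{4^{8j}}^3,\qquad \Sigma_j=y_1+\dots+y_j,\qquad \epsilon_j=\sqrt{y_j/(4\Sigma_j)} .$$
By condensation, $\sum y_j=\infty$. By the Abel–Dini theorem, $\sum y_j/\Sigma_j=\infty$ as well, so $\sum\epsilon_j^2=\infty$. The $\epsilon_j$ are nonincreasing and $\epsilon_j^2\le1/(4j)$. Let
$$P_J(t)=\mathbb 1_{[0,1]}(t)\prod_{j=1}^J\big(1+\epsilon_j\cos(2\pi4^jt)\big),\qquad Q_J(t)=\int_{-\infty}^tP_J(u)\,du .$$
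We use two classical facts.

- A Riesz product whose integer frequencies have successive ratios at least $3$, and whose coefficients lie in $[-1,1]$ and are not square summable, converges weakly to a singular probability measure (Zygmund, 1959, Chapter V, §7).
- If a $1$-periodic trigonometric polynomial $T$ has no frequency in $(-N,N)$, then $\|T\|_a\le CN^{-1}\|T'\|_a$ on $[0,1]$ for $1\le a\le\infty$. This is Bohr's reverse Bernstein inequality (Katznelson, 2004, Chapter I, §8).

The function $Q_j-Q_{j-1}$ vanishes outside $[0,1]$. On $[0,1]$ it is a sine polynomial with frequencies at least $\frac23 4^j$. Hence
$$\|Q_j-Q_{j-1}\|_a\le C4^{-j}\epsilon_j\|P_{j-1}\|_a .$$
Since $P_j\le\frac32P_{j-1}$, the $Q_J$ converge uniformly to a continuous $Q$, and
$$\|Q-Q_J\|_3\le C4^{-J}\epsilon_J\|P_J\|_3. \tag{4.1}$$

The measure $\mu=dQ$ is singular. For every $J$ it is the product of $P_J\ge2^{-J}$ and a probability measure invariant under shifts by $4^{-J-1}$ modulo $1$. So it charges every subinterval of $[0,1]$, and $G=Q^{-1}$ is continuous and strictly increasing. The homeomorphism $Q$ sends the mutually singular measures $dt$ and $\mu$ to $dG$ and $dx$. Thus $G$ is purely singular.

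**Bound for $B_m$.** A relation $\sum c_j4^j=0$ with integers $|c_j|\le3$ forces all $c_j=0$. Expanding the product therefore gives
$$\|P_J\|_3^3=\prod_{j\le J}\big(1+\tfrac32\epsilon_j^2\big)\le2\prod_{j=2}^J\frac{\Sigma_j}{\Sigma_{j-1}}\le C\Sigma_J\le CJ. \tag{4.2}$$
Let $m=4^J$ and $\eta_J=\sum_{j\le J}4^{j-J}\epsilon_j\ge\epsilon_J$. On $(0,1)$ we have $|P_J'|\le4\pi m\eta_JP_J$. At $0$ and $1$, $P_J$ jumps by $\prod_{j\le J}(1+\epsilon_j)\le e^{\sqrt J}=m^{o(1)}$.

We have $k_m*Q_J-Q_J=m^{-2}k_m*dP_J$ and $\|k_m\|_3\le m^{2/3}$. So (2.1) and (4.1) give
$$\|\delta_m\|_3\le C\eta_J\|P_J\|_3\,m^{-1}+m^{-4/3+o(1)} .$$
Also $\lambda_m=k_m*P_J+k_m'*(Q-Q_J)$, so $\|\lambda_m\|_3\le C\|P_J\|_3$. By (2.3), Hölder's inequality and (4.2),
$$B_m\le\|\delta_m\|_3^2\,\|\lambda_m\|_3\le C\eta_J^2\Sigma_J\,m^{-2}+m^{-8/3+o(1)} .$$
Put $J'=\lceil J/2\rceil$. By monotonicity, $\eta_J\le C(\epsilon_{J'}+2^{-J})$ and $\Sigma_J\le2\Sigma_{J'}$. Hence
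$$B_m\le Cy_{J'}m^{-2}+m^{-8/3+o(1)} .$$

**Choice of $m$.** For large $n$, choose $J$ with $4^J\le n^{1/3}a_n<4^{J+1}$. Then $m=n^{1/3+o(1)}$. Eventually $4^{8J'}\ge m^4\ge n$, so that $y_{J'}\le a_n^3$. Theorem 2.4 gives
$$\mathcal R(n,m)\le C\Big(\frac{a_n^3}{m^2}+\frac mn\Big)+n^{-8/9+o(1)}=O(n^{-2/3}a_n).\qquad\square$$

In particular, some purely singular $G$ attains $n^{-2/3}(\log n)^{-\gamma}$ if and only if $\gamma\le1/3$.

## 4.2 Cuts with a singular component

A singular component can be harmless if the absolutely continuous cuts accumulate around it. Its dimension limits how far this can go.

**Theorem 4.2.** *Assume (A). Let $2/3<\beta\le4/5$ and $\alpha=3(1-\beta)$.*

(i) *If $\rho_n=O(n^{-\beta})$, then the singular part of $G$ is carried by a set of finite $\alpha$-dimensional Hausdorff measure.*

(ii) *For every $\eta\in(0,1)$ there is a continuous $G$ with $\mathcal R_n=O(n^{-\beta})$ whose singular part has mass $1-\eta$ and vanishes on every Borel set of dimension less than $\alpha$.*

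*Proof.* Write $\beta=(2+2s)/(3+2s)$ with $0<s\le1$. Then $\alpha=3/(3+2s)$.

(i) Condition (c) of Theorem 3.3 holds. Let $Z=\{t\in[0,1):q(t)=0\}$. For $h=2^{-j}$, let $\mathcal I_j$ be the family of dyadic intervals $I\subset[0,1)$ of length $h$ with $|I\cap Z|\ge h/2$. For such an interval,
$$\frac h2\int_Ip^2dt\le\iint_{I\times I}(p(t)-p(u))^2dt\,du .$$
The right sides sum to at most $\int_{-h}^h\|p(\cdot+y)-p\|_2^2\,dy\le Ch^{1+2s}$. Since $\mu(I)^3\le h^2\int_Ip^2dt$, we get $\sum_{\mathcal I_j}\mu(I)^3\le Ch^{2+2s}$. There are at most $1/h$ intervals, so Hölder's inequality gives
$$\sum_{I\in\mathcal I_j}\mu(I)^\alpha\le Ch^{(2+2s)\alpha/3}\,h^{-(1-\alpha/3)}=C .$$

Let $Z_k$ be the set of points of $Z$ covered by $\mathcal I_j$ for every $j\ge k$. For each such $j$, the intervals $Q(I)$ cover $Q(Z_k)$. Their lengths are $\mu(I)$, and these tend to zero uniformly. Hence $\mathcal H^\alpha(Q(Z_k))\le C$, and the same bound holds for the increasing union over $k$. By Lebesgue's density theorem, $\bigcup_kZ_k$ contains almost all of $Z$. By (3.2), its image carries the singular part of $G$.

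(ii) Start from $[0,1]$. At step $j\ge1$, remove from the middle of each of the $2^{j-1}$ remaining intervals an open interval of length
$$l_j=\frac{\eta\,2^{1-j}}{j(j+1)} .$$
What is left is a compact, nowhere dense set $Z$ of measure $1-\eta$ that contains $0$ and $1$. Put
$$q(t)=c_1\operatorname{dist}(t,Z)^{2s/3}\,\mathbb 1_{[0,1]}(t),$$
with $c_1$ chosen so that $\int q=1$. Its primitive $Q$ is a homeomorphism of $[0,1]$, and we take $G=Q^{-1}$.

The function $q^{3/2}$ is compactly supported and Hölder of order $s$ on $\mathbb R$. Theorem 3.3 therefore gives $\mathcal R_n=O(n^{-\beta})$. By (3.2), the singular part of $G$ has mass $1-\eta$.

A gap removed at step $j$ is sent by $Q$ to an interval of length $c_2l_j^{1+2s/3}=c_2l_j^{1/\alpha}$. Consider an interval of length $u\in[c_2l_{j+1}^{1/\alpha},c_2l_j^{1/\alpha})$. It meets the image of at most one of the $2^j$ intervals left after step $j$. So its singular mass is at most $2^{-j}\le C_{\alpha'}u^{\alpha'}$, for every $0<\alpha'<\alpha$. The singular part thus vanishes on all sets of zero $\mathcal H^{\alpha'}$-measure, which proves (ii). $\square$

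For example, 99% of the cuts can come from a singular law of dimension $3/5$ while the rate remains $n^{-4/5}$. On the other hand, that rate is impossible if any positive fraction of the cuts comes from the middle-thirds Cantor law, whose dimension is $\log2/\log3\approx0.631$.

# 5 Conclusion and Future work

For one uniform covariate and integrated risk, the rates between $n^{-2/3}$ and $n^{-4/5}$ of the kernel $(1-|G(x)-G(z)|)^m$ are decided by the $L^2$-smoothness of $q^{3/2}$. A straight line is enough to detect every loss in the exponent within this range. Purely singular cuts cannot improve the histogram exponent $2/3$, and Theorem 4.1 gives their exact logarithmic gain. Partly singular cuts can be optimal, up to dimension $3/5$.

Three questions are not addressed here:

- the corresponding characterization for pointwise risk and for density estimation;
- irregular design distributions and product kernels in several dimensions;
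- a data-based choice of $m$, and the number of histograms needed to reach these rates.

# References

Arlot, S., & Genuer, R. (2014). Analysis of purely random forests bias. *arXiv:1407.3939*.

Breiman, L. (2000). *Some infinity theory for predictor ensembles* (Tech. Rep. 579). University of California, Berkeley.

Carleson, L. (1967). On mappings, conformal at the boundary. *Journal d'Analyse Mathématique*, *19*, 1–13.

Clemens-Sewall, M. V., & O'Reilly, E. (2026). Ensembles of random partition-based models under covariate shift. *arXiv:2611.05195*.

DeVore, R. A., & Lorentz, G. G. (1993). *Constructive approximation*. Springer.

Genuer, R. (2012). Variance reduction in purely random forests. *Journal of Nonparametric Statistics*, *24*(3), 543–562.

Kahane, J.-P. (1969). Trois notes sur les ensembles parfaits linéaires. *L'Enseignement Mathématique*, *15*, 185–192.

Katznelson, Y. (2004). *An introduction to harmonic analysis* (3rd ed.). Cambridge University Press.

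Klusowski, J. M. (2021). Sharp analysis of a simple model for random forests. In *International Conference on Artificial Intelligence and Statistics*. arXiv:1805.02587.

Mourtada, J., Gaïffas, S., & Scornet, E. (2020). Minimax optimal rates for Mondrian trees and forests. *The Annals of Statistics*, *48*(4), 2253–2276.

Ruhi, R. (2018). *New kernels for density and regression estimation via randomized histograms* (Master's thesis). Concordia University.

Ruppert, D., & Cline, D. B. H. (1994). Bias reduction in kernel density estimation by smoothed empirical transformations. *The Annals of Statistics*, *22*(1), 185–210.

Scornet, E. (2016). Random forests and kernel methods. *IEEE Transactions on Information Theory*, *62*(3), 1485–1500.

Waterman, D. (1959). On an integral of Marcinkiewicz. *Transactions of the American Mathematical Society*, *91*, 129–138.

Zygmund, A. (1959). *Trigonometric series* (2nd ed., Vol. I). Cambridge University Press.
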